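# THE RESOLUTION LIMIT OF INCLUSIVE AND EXCLUSIVE EVIDENCE UNDER QUADRATIC TRANSPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unobserved target law on the unit ball of $\mathbb R^d$ is accessible through an expert, who labels laws of our choice as inclusive or exclusive. The label tells whether the squared 2-Wasserstein distance to the target is below an unknown threshold from a fixed positive range, and it may be arbitrary in a band of width $t$. We determine how small an ambiguity set such evidence can justify. In fixed dimension $d\ge2$, a list of sources of size polynomial in $1/t$ yields a ball of radius $O(t^{2/(d+3)})$ that contains the target. No adaptive randomized strategy of polynomial size improves this by more than a logarithmic factor, although all labels together determine the target to order $\sqrt t$. The same exponent governs the worst-case regret for Lipschitz costs. Labels can also be converted into samples. Given one source well inside the threshold, $O(d\log(2d/\varepsilon))$ exact labels produce a draw from a law within $\varepsilon$ of the target, which is optimal for small $\varepsilon$. In fixed dimension $d\ge2$, the cost of a draw is polylogarithmic up to $t\asymp\varepsilon^{d+1}$ and polynomial up to $t\asymp\varepsilon^{(d+3)/2}$, and both exponents are sharp. In high dimension, a band of width $2^{-d/14}$ can make a choice between two actions require doubly exponentially many labels.

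*2020 Mathematics Subject Classification.* 90C15, 49Q22, 68Q32.

*Key words and phrases.* Wasserstein ambiguity set; inclusive and exclusive evidence; coverage; membership queries; minimax rate.

## 1. INTRODUCTION

A distributionally robust decision is protected when its ambiguity set contains the true law, and it is nearly optimal when that set is also small. With observations of the target, concentration inequalities supply a suitable Wasserstein radius (Mohajerin Esfahani and Kuhn, 2018). In a cold start there are no such observations. One response is to assume that the target and the available sources are drawn from a common meta-distribution (Li et al., 2026).

Han (2026) proposes to rely on human judgment. Sources are labeled compatible or incompatible with the target, and a Wasserstein ball is fitted to both families. That paper studies the resulting optimization problem. It observes that labels do not by themselves imply coverage, and it leaves open the calibration of the ball under an explicit link between labels and target. This raises a basic question: how far can labels replace the missing observations?

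We take compatibility to mean proximity. The expert accepts laws close to the target, rejects distant ones, and is unreliable in a band of width $t$ between the two. Like Han's margin, $t$ is measured in units of transport cost.

**Problem 1** (Value of inclusive and exclusive evidence). *Let $\mathbb P^*$ be an unobserved target. Using $N$ labels, construct as small a Wasserstein ball $\mathcal U$ as possible that contains $\mathbb P^*$, and decide by solving*

$$\min_{x\in\mathcal X}\ \sup_{\mathbb Q\in\mathcal U}\ \mathbb E_{\mathbb Q}f(x,\xi).\tag{1.1}$$

*Determine also how many labels are needed to simulate one observation of $\mathbb P^*$.*

These labels are membership queries (Angluin, 1988). Their use in finite-dimensional convex optimization is classical (Grötschel et al., 1988). Choo et al. (2026) and Teh and Goldberg (2026) study accept/reject queries on lotteries, with finitely many outcomes and halfspaces as acceptance sets. Exact distances to two-point laws identify a finitely supported law (arXiv:2612.25660, Proposition 3.1). For linear queries on a database, reconstruction thresholds go back to Dinur and Nissim (2003), and Muthukrishnan and Nikolov (2012) treat halfspace counts. Bobkov and Götze (2024) bound transport distances through one-dimensional projections.

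The exponent $(d+3)/2$ that appears below is familiar from zonoids and ridge functions (Bourgain et al., 1989; Mao et al., 2024). We show that labels give access to ridge moments, and that polynomially many labels of *arbitrary* laws resolve the target essentially no better, in the worst case, than those moments do. We know of no earlier rates for Problem 1.

We prove three groups of results, all for quadratic transport and targets in the unit ball.

1. In fixed dimension $d\ge2$, the smallest radius attainable with polynomially many labels is $t^{2/(d+3)}$, up to a logarithmic factor. On a sufficiently rich list of sources, every center that fits the labels attains this rate. Unlimited evidence gives $\sqrt t$.
2. Given one source well inside the threshold, exact labels simulate an observation at a cost proportional to the number of bits in it. For inexact labels in fixed dimension, we find the tolerances at which this cost ceases to be polylogarithmic and ceases to be polynomial.
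3. In high dimension, a two-action decision at fixed accuracy needs $O(d\log d)$ exact labels, but may need $\exp(2^{\Omega(d)})$ labels at an exponentially small tolerance.

The model and the coverage results occupy Section 2. Section 3 explains how labels are decoded, and Section 4 treats sampling. Section 5 discusses limitations. All proofs appear in Appendix A.

## 2. METHODOLOGY

### 2.1. Wasserstein Geometry

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$ and $\mathcal P(B)$ the laws on it. Write $m_2(\mathbb Q)$ for the second moment of $\mathbb Q$ and $\mathbb Q+v$ for its translate. Let $\Gamma(\mathbb P,\mathbb Q)$ be the maximum of $\mathbb E\langle X,Y\rangle$ over couplings. For laws in $\mathcal P_2(\mathbb R^d)$,

$$\mathcal W_2^2(\mathbb P,\mathbb Q)=m_2(\mathbb P)+m_2(\mathbb Q)-2\Gamma(\mathbb P,\mathbb Q),\qquad 
\Gamma(\mathbb P,\mathbb Q)=\min_u\Big\{\int u\,d\mathbb P+\int u^*d\mathbb Q\Big\}.\tag{2.1}$$

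Here $u$ ranges over proper lower semicontinuous convex functions, and $u^*$ is the convex conjugate. An optimal coupling and an optimal $u$ satisfy $Y\in\partial u(X)$ almost surely (Villani, 2009, Theorem 5.10). If $\mathbb Q$ is supported in $LB$, then $u$ may be taken $L$-Lipschitz on $\mathbb R^d$.

A cost $f$ is *admissible* if $f(x,\cdot)$ is 1-Lipschitz for every $x$. The *regret* of $x$ is $\mathbb E_{\mathbb P^*}f(x,\xi)-\inf_{x'}\mathbb E_{\mathbb P^*}f(x',\xi)$.

### 2.2. The Evidence Model

Fix a scale $r\in(0,1]$ and a tolerance $t\in[0,1]$.

**Definition 1** (Instance and learner). *An instance consists of a target $\mathbb P^*\in\mathcal P(B)$, a threshold $\rho\in[4r^2,4]$, a seed source $\mathbb P^0\in\mathcal P(B)$ with $\mathcal W_2(\mathbb P^0,\mathbb P^*)\le r$, and an expert. The expert is a Borel set $\mathcal E\subseteq\mathcal P_2(\mathbb R^d)$ such that*

$$\{G\le0\}\subseteq\mathcal E\subseteq\{G\le t\},\qquad G(\mathbb Q):=\mathcal W_2^2(\mathbb Q,\mathbb P^*)-\rho .\tag{2.2}$$

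*Members of $\mathcal E$ are inclusive, and all other laws are exclusive. A learner knows $d,r,t$ and $\mathbb P^0$. It requests the labels of at most $N$ laws, possibly adaptively and at random.*

An expert with tolerance $t$ is also an expert for every larger tolerance. The seed is used only in Theorem 7. All lower bounds hold even when $\rho$ is known. Unless called absolute, the positive constants $c,C$ depend only on $d$ and $r$, and they may change between occurrences.

### 2.3. The Smallest Ambiguity Set

Given labeled sources $\mathbb P_i^+$ and $\mathbb P_j^-$, consider the following system in $\mathbb P_c\in\mathcal P(B)$ and $\rho_c\in[4r^2,4]$:

$$\mathcal W_2^2(\mathbb P_i^+,\mathbb P_c)\le\rho_c+t\quad\forall i,\qquad 
\mathcal W_2^2(\mathbb P_j^-,\mathbb P_c)\ge\rho_c\quad\forall j.\tag{2.3}$$

These are the constraints of Han's model with margin $t$ and slacks at most $t$. The pair $(\mathbb P^*,\rho)$ satisfies them.

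**Theorem 1** (Coverage). *Let $d\ge2$ and $0<t\le r^2/3$. There is an integer $n=n(d,r)$ with the following property. Take any finite list of sources that comes within $\mathcal W_2$-distance $t/20$ of every law on $7B$ with at most $n$ atoms. Then, on every instance, every solution of (2.3) satisfies*

$$\mathcal W_2(\mathbb P_c,\mathbb P^*)\le R:=C\,t^{2/(d+3)}.$$

*Such lists exist with at most $t^{-C}$ members. For an admissible cost, any solution of (1.1) over the $\mathcal W_2$-ball of radius $R$ around $\mathbb P_c$ has regret at most $2R$.*

The radius $R$ tends to zero with $t$, even though the expert's own radius $\sqrt\rho$ stays fixed. The next result allows any choice of sources and any method of fitting.

**Theorem 2** (Optimality). *Let $d\ge2$, $0<t\le1$ and $0<\varepsilon\le c$. Suppose that on every instance a learner returns, with probability at least $2/3$, a law within $\mathcal W_1$-distance $\varepsilon$ of the target. Then*

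$$N\ge c\exp\big(c\,t^2/\varepsilon^{d+3}\big).\tag{2.4}$$

*The same bound is necessary for regret at most $\varepsilon$ in a decision problem that depends only on $d,r,\varepsilon$. Its feasible set is a cube, and its cost is admissible and linear in $x$.*

Consequently, for each fixed $A$ and small $t$, a budget $N\le t^{-A}$ forces a worst-case radius and regret of order at least

$$\big(t/\sqrt{\log(1/t)}\big)^{2/(d+3)}.$$

With no limit on $N$, the labels are far more informative.

**Proposition 3** (Unlimited Evidence). *Let $t>0$. If two instances have the same expert, their targets are within $\mathcal W_2$-distance $\sqrt{2t}$. For $t\le c$, there are two instances with the same expert, seed and threshold whose targets are at $\mathcal W_1$-distance at least $c\sqrt t$.*

Appendices A.4 and A.5 prove these three statements.

## 3. LEARNING STRATEGY

We decode labels in three steps, proved in Appendices A.1–A.3.

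### 3.1. From Labels to Transport Costs

Along a line of translates, $G$ is a monic quadratic. Its value at the starting law is therefore the product of its two roots, which labels can locate.

**Lemma 4** (Chord Rule). *Let $t\le\tau\le1$ and $\tau>0$. For any inclusive $\mathbb Q$, a deterministic learner finds $G(\mathbb Q)$ within $\tau$ from $O(\log(2/\tau))$ labels of laws $\mathbb Q+se_1$ with $|s|\le5$.*

### 3.2. From Transport Costs to Expectations

Transport cost is nonlinear in the target. It becomes linear after we attach prices to the atoms of the source and minimize over their masses.

**Lemma 5** (Expectation Oracle). *Let $t\le\tau\le1$ and $\tau>0$. Let $u$ be a maximum of $k$ affine functions with slopes in $B$. A deterministic learner finds $\int u\,d\mathbb P^*$ within $C\tau$ from $C\log^2(2/\tau)$ labels, where $C=C(d,r,k)$. Every submitted law has at most $C$ atoms, all in $7B$. The statement remains true for $\rho\in[3r^2,4]$.*

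In particular, a convex cost with boundedly many affine pieces can be evaluated to accuracy $O(t)$. The slow rate in Theorem 2 concerns general Lipschitz costs.

### 3.3. From Expectations to Laws

Call a continuous, compactly supported function $\Lambda\ge0$ *refinable* if there is a finitely supported $w\ge0$ on $\mathbb Z^d$ such that

$$\sum_\alpha\Lambda(\xi-\alpha)=1,\qquad \Lambda(\xi)=\sum_\beta w_\beta\Lambda(2\xi-\beta),\qquad\sum_\alpha w_{\beta-2\alpha}=1\quad\forall\beta .$$

Tensor-product cardinal B-splines are examples. Put $\Lambda_{j,\alpha}(\xi)=\Lambda(2^j\xi-\alpha)$. Let $I_j$ be the set of the $O(2^{jd})$ indices $\alpha$ for which this function does not vanish identically on $B$.

Given nonnegative vectors $\hat p_j$ supported on $I_j$, for $0\le j\le J$, define the following *descent*.

1. Draw $\alpha_0$ with probability proportional to $\hat p_0(\alpha_0)$.
2. For $j<J$, draw $\alpha_{j+1}=\beta$ with probability proportional to $w_{\beta-2\alpha_j}\hat p_{j+1}(\beta)$.
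3. Return $2^{-J}\alpha_J$.

If all weights in a step vanish, use $\alpha_0=0$ or $\alpha_{j+1}=2\alpha_j$. The next bound is a spline version of the dyadic coupling of Dereich et al. (2013).

**Lemma 6** (Descent). *Let $\mathbb P\in\mathcal P(B)$ and $p_j(\alpha)=\int\Lambda_{j,\alpha}\,d\mathbb P$. The output law $\widehat{\mathbb P}$ satisfies*

$$\mathcal W_2^2(\widehat{\mathbb P},\mathbb P)\le C_\Lambda\Big(4^{-J}+\sum_{j=0}^J4^{-j}\|\hat p_j-p_j\|_1\Big).\tag{3.1}$$

## 4. SAMPLING THE UNSEEN TARGET

An *$\varepsilon$-sampler* is a learner that, on every instance, returns a random point whose law is within $\mathcal W_2$-distance $\varepsilon$ of $\mathbb P^*$. Since the expert is a fixed set, independent runs give independent, identically distributed draws. Let $S(\varepsilon,t)$ be the least label budget of an $\varepsilon$-sampler.

**Theorem 7** (Accurate Labels Simulate Observations). *There is an absolute constant $C$ such that, for $d\ge1$, $0<\varepsilon\le1$ and $0\le t\le(r\varepsilon/(2d))^{Cd}$,*

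$$d\log_2\frac r{2\varepsilon}-1\ \le\ S(\varepsilon,t)\ \le\ Cd\log\frac{2d}{r\varepsilon}.$$

*Under the same assumptions, for finite $\mathcal X$ and an admissible cost, $C\varepsilon^{-2}d\log\frac{2d}{r\varepsilon}\log(2|\mathcal X|)$ labels give regret at most $\varepsilon$ with probability at least $2/3$.*

The bounds on $S$ agree up to an absolute factor when $\varepsilon\le r^3/(8d)$. The sampler spreads the seed over a fine grid, selects one atom at random, and moves it once in each coordinate direction. The resulting changes in transport cost reveal where the optimal plan sends that atom.

For less accurate experts there are two transitions.

**Theorem 8** (Two Critical Tolerances). *Let $d\ge2$, $0<\varepsilon\le c$ and $0<t\le1$.*

*(i) If $t\le c\,\varepsilon^{d+1}$, then $S(\varepsilon,t)\le C\log^3(1/\varepsilon)$. For every $t$,*

$$S(\varepsilon,t)\ge \frac{c\,(t/\varepsilon^{d+1})^2}{\log^3(1/\varepsilon)}.$$

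*(ii) If $t\le c\,\varepsilon^{(d+3)/2}$, then $S(\varepsilon,t)\le\varepsilon^{-C}$. For every $t$,*

$$S(\varepsilon,t)\ge c\exp\big(c\,t^2/\varepsilon^{d+3}\big).$$

The exponents have a common origin. We hide one bit in each cell of side $h$ and consider the vector of influences of these bits on a transport cost. Its $\ell^\infty$, $\ell^2$ and $\ell^1$ norms are at most of order $h^{d+1}$, $h^{(d+3)/2}$ and $h^2$. These are the critical tolerances for polylogarithmic, polynomial and unlimited budgets, respectively.

An exponentially small tolerance in Theorem 7 is unavoidable, even for the smallest decision sets.

**Theorem 9** (Two Actions). *There is an absolute constant $c>0$ with the following property. Put $K=(r/(16\varepsilon))^{d/14}$, and suppose $K\ge1/c$ and $1/K\le t\le1$. There is a two-action problem with admissible cost for which regret at most $\varepsilon$, with probability at least $2/3$ on every instance, requires $N\ge e^{cK}$.*

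For $\varepsilon=r/32$ we have $K=2^{d/14}$. Appendices A.6–A.8 prove the results of this section.

## 5. CONCLUDING REMARKS

Under (2.2), labels support both a calibrated ambiguity set and simulated observations. Their value depends sharply on the expert's tolerance. With a polynomial budget, the attainable radius has exponent $2/(d+3)$, and adaptivity does not change this exponent.

The upper bounds require sources that the learner chooses, or a list as rich as that in Theorem 1. They count labels and make no claim about running time. The lower bounds apply to any sources chosen without further knowledge of the target. We have not determined the exact sampling cost between the two critical tolerances, the best exponent for two actions, or the rates for other transport orders.

## APPENDIX A. PROOFS

### A.1. Proof of Lemma 4

Put $g(s)=G(\mathbb Q+se_1)=G(\mathbb Q)+2\beta s+s^2$, where $\beta$ is the first coordinate of the difference of the means. Since $\mathbb Q$ is inclusive, $|\beta|\le\mathcal W_2(\mathbb Q,\mathbb P^*)\le\sqrt5$. Thus $|g'|\le17$ on $[-6,6]$. The laws $\mathbb Q\pm5e_1$ are at distance at least $5-\sqrt5>\sqrt5$ from the target, so they are exclusive.

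Bisect each of $[0,5]$ and $[-5,0]$, retaining one inclusive and one exclusive endpoint, until the length is at most $\tau/17$. The exclusive endpoints $s_-<0<s_+$ satisfy

$$0<g(s_\pm)\le2\tau.\tag{A.1}$$

The function $g(s)-(s-s_-)(s-s_+)$ is affine and lies in $(0,2\tau]$ at both points. It therefore does so at $0$, which gives $|G(\mathbb Q)-s_-s_+-\tau|\le\tau$. ∎

### A.2. Proof of Lemma 5

*A convex program.* Normalize $u(0)=0$ and discard pieces that are nowhere maximal on $B$. Then $u(\xi)=\max_i(\langle a_i,\xi\rangle+b_i)$ on $B$, with $|b_i|\le2$ and $|u|\le1$. Repeat a piece if necessary, so that there are at least two. We may assume $\tau\le r^2/16$, since otherwise the estimate $0$ suffices.

Let $Z\subset B$ be a finite $r$-net and $\kappa=r^2/10$. For a probability vector $q=(q_{z,i})$, define

$$\mathbb Q_q=\sum_{z,i}q_{z,i}\delta_{z+\kappa a_i},\qquad H(q)=G(\mathbb Q_q)+\sum_{z,i}q_{z,i}\pi_{z,i},$$

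with prices $\pi_{z,i}=-2\kappa\langle z,a_i\rangle-\kappa^2\|a_i\|^2-2\kappa b_i$. Note that $|\pi_{z,i}|\le7\kappa$ and

$$\|\xi-z-\kappa a_i\|^2+\pi_{z,i}=\|\xi-z\|^2-2\kappa(\langle a_i,\xi\rangle+b_i).$$

Minimizing over both $q$ and the coupling allows each $\xi$ to choose its cheapest pair $(z,i)$. Hence

$$H^*:=\min H=\int\operatorname{dist}(\xi,Z)^2d\mathbb P^*-\rho-2\kappa\int u\,d\mathbb P^*.$$

It suffices to find $H^*$ within $5\tau$, because we can repeat the computation with $u=0$ and subtract.

The function $H$ is continuous and convex, with oscillation at most $6$. Let $D(\Delta)=\{H\le H^*+\Delta\}$. On $D(r^2)$ we have $G(\mathbb Q_q)\le2r^2+9\kappa-\rho\le0$. To *evaluate* $q$, request the label of $\mathbb Q_q$. Discard $q$ if the label is exclusive, and otherwise find $H(q)$ within $\tau$ by Lemma 4. No point of $D(r^2)$ is discarded.

*Minimization.* Convex minimization from approximate values is classical (Nemirovski and Yudin, 1983). We give a version that permits discarded points.

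Let $m$ be the dimension of the simplex, and use stages $\Delta=r^2,r^2/2,\dots$. We maintain affine coordinates in which $D(\Delta)$ lies in the unit ball and contains some ball of radius $c_0$. The constant $c_0\le1/(6m)$ can be chosen so that this holds initially, because $D(r^2)$ contains a copy of the simplex scaled by $r^2/6$.

Suppose $\Delta\ge16\tau$. Evaluate the points of a fixed $(c_0/16)$-net of the unit ball that lie in the simplex, and let $v$ be the least value returned. By convexity, $D(\Delta/8)$ contains a ball of radius $c_0/8$. Therefore

$$H^*-\tau\le v\le H^*+\Delta/8+\tau.$$

If $\Delta<32\tau$, return $v$. Otherwise let $A$ be the convex hull of the net points whose returned value is at most $v+3\Delta/4$. Then $A\subseteq D(\Delta)$, and $A$ contains all net points in $D':=D(\Delta/2)$.

The set $D'$ contains a ball of radius $c_0/2$ about some point $z$. For each $y\in(z+D')/2$, the ball of radius $c_0/4$ about $y$ lies in $D'$. Every open half of that ball contains a net point, so $y\in A$. Hence $z\in A$ and $D'\subseteq2A-z$.

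By John's theorem, choose coordinates in which $A$ lies between the centered balls of radii $1$ and $m$. Then $D'$ lies in the ball of radius $3m$. It also contains $(q^*+A)/2$ for a minimizer $q^*$, and hence a ball of radius $1/2$. Rescaling restores the invariant.

There are $O(\log(2/\tau))$ stages, each with a bounded number of evaluations. ∎

### A.3. Proof of Lemma 6

Refinability gives $p_j(\alpha)=\sum_\beta w_{\beta-2\alpha}p_{j+1}(\beta)$. By induction, the descent with exact vectors has $\alpha_j\sim p_j$. The kernel $\xi\mapsto(\Lambda_{J,\alpha}(\xi))_\alpha$ couples its output to $\mathbb P$ within distance $C_\Lambda2^{-J}$.

The normalizations of nonnegative vectors $a,\hat a$ differ in total variation by at most $\|a-\hat a\|_1/\|a\|_1$. This bound equals $1$ when $\hat a=0$, so it also covers the default rule. Couple the exact and approximate descents maximally until they disagree. For $j\ge1$, the probability of a first disagreement at level $j$ is at most

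$$\sum_{\alpha,\beta}w_{\beta-2\alpha}|\hat p_j(\beta)-p_j(\beta)|=\|\hat p_j-p_j\|_1,$$

and the same bound holds at level $0$. Step $i$ moves the point $2^{-i}\alpha_i$ by $O(2^{-i})$. After a first disagreement at level $j$, the outputs therefore differ by $O(2^{-j})$. This proves (3.1). ∎

### A.4. Proof of Theorem 1

*Ridge moments.* Let $n$ be the atom bound of Lemma 5 for $k=2$. Rounding locations to precision $ct$ and masses to precision $ct^2$ gives a suitable list of size at most $t^{-C}$.

Give each law $\mathbb Q$ on $7B$ with at most $n$ atoms the label of a nearest source. Passing to that source changes the squared distance to any law on $B$ by less than $t$. So, for any solution of (2.3), these labels agree with an expert for the target $\mathbb P_c$, threshold $\rho_c-t\ge3r^2$ and tolerance $3t$.

This applies to $(\mathbb P^*,\rho)$ as well. The deterministic learner of Lemma 5 thus returns a single estimate that is valid for both centers. With $\nu=\mathbb P_c-\mathbb P^*$, we obtain

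$$|F_\theta(s)|\le Ct,\qquad F_\theta(s):=\int(\langle\theta,\xi\rangle-s)_+\,d\nu(\xi),\qquad\|\theta\|=1,\ s\in\mathbb R.$$

*A Sobolev bound.* This step is the dual form of a known ridge-function embedding (Mao et al., 2024). The function $F_\theta$ vanishes on $[1,\infty)$ and is constant on $(-\infty,-1]$. Its distributional second derivative is the projection of $\nu$ onto $\theta$.

Fix a smooth $\zeta$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Then $E_\theta=F_\theta-F_\theta(-1)\zeta$ is supported in $[-1,1]$ and bounded by $Ct$. Taking Fourier transforms gives $|\hat\nu(\omega\theta)|\le\omega^2|\hat E_\theta(\omega)|+Ct$. By Plancherel's theorem,

$$\int_0^\infty|\hat\nu(\omega\theta)|^2(1+\omega)^{-4}d\omega\le Ct^2 .$$

Since $\omega^{d-1}(1+\omega)^{-d-3}\le(1+\omega)^{-4}$, integration over $\theta$ yields $\|\nu\|_{H^{-(d+3)/2}}\le Ct$.

*The radius.* Let $\Lambda$ be the tensor-product B-spline of degree $d+2$, which is $C^{d+1}$. Let $p_j$ and $\hat p_j$ be the coefficient vectors of $\mathbb P^*$ and $\mathbb P_c$. For suitable signs, $\|\hat p_j-p_j\|_1=\int\varphi\,d\nu$ with $\varphi=\sum_{\alpha\in I_j}\pm\Lambda_{j,\alpha}$.

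Bounded overlap gives $\|\varphi\|_{L^2}\le C$ and $\|\varphi\|_{H^{d+1}}\le C2^{j(d+1)}$. Interpolating,

$$\|\hat p_j-p_j\|_1\le Ct\,2^{j(d+3)/2}.$$

Apply Lemma 6 to the descent driven by $\hat p$, once with $\mathbb P^*$ and once with $\mathbb P_c$. Since $d\ge2$,

$$\mathcal W_2^2(\mathbb P_c,\mathbb P^*)\le C\big(4^{-J}+t\,2^{J(d-1)/2}\big).$$

Taking $2^{-J}\asymp t^{2/(d+3)}$ proves coverage.

The ball contains $\mathbb P^*$ and has diameter at most $2R$. The robust cost of every decision therefore exceeds its true cost by an amount in $[0,2R]$, which gives the regret bound. ∎

### A.5. Proofs of Theorem 2 and Proposition 3

In all lower bounds the targets are supported in $rB$, the seed is $\delta_0$, and $\rho$ is fixed. Let $\mathcal M=\{\mathbb Q:m_2(\mathbb Q)\le16\}$. Laws outside $\mathcal M$ are at distance greater than $3$ from every target, so they are always exclusive.

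The first lemma adapts a standard argument for statistical queries and erroneous oracles (Kearns, 1998; Singer and Vondrák, 2015).

**Lemma A.1** (Default Labels). *Let $\mathbb P$ be a random target with finitely many values. Suppose that a continuous function $\bar F$ on $\mathcal M$ satisfies*

$$\Pr\{|\mathcal W_2^2(\mathbb Q,\mathbb P)-\bar F(\mathbb Q)|>t/2\}\le\pi\qquad\forall\,\mathbb Q\in\mathcal M.$$

*Then experts can be chosen so that the output of any learner coincides, with probability at least $1-N\pi$, with an output independent of $\mathbb P$.*

*Proof.* Put $\mathcal E_0=\{\mathbb Q\in\mathcal M:\bar F(\mathbb Q)\le\rho+t/2\}$. For each target use the expert $(\mathcal E_0\cup\{G\le0\})\cap\{G\le t\}$. It agrees with $\mathcal E_0$ outside $\mathcal M$ and wherever the deviation is at most $t/2$. Fix the learner's randomness and run it against $\mathcal E_0$. The submitted laws do not depend on $\mathbb P$, so a union bound over them proves the claim. ∎

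*The hard family.* Divide the centered cube of side $r/\sqrt d$ into $M\asymp h^{-d}$ cubes of side $h$, with centers $c_\alpha$. Put $v=he_1/4$. For $\sigma\in[0,1]^M$, define

$$\mathbb P_\sigma=\frac12\operatorname{Unif}(rB)+\frac1{2M}\sum_\alpha\Big[(1-\sigma_\alpha)\delta_{c_\alpha}+\frac{\sigma_\alpha}2(\delta_{c_\alpha-v}+\delta_{c_\alpha+v})\Big],$$

and let $F_{\mathbb Q}(\sigma)=\mathcal W_2^2(\mathbb Q,\mathbb P_\sigma)$.

**Lemma A.2** (Influences). *For every $\mathbb Q\in\mathcal M$, the function $F_{\mathbb Q}$ is convex. At every $\sigma$ it has a subgradient $\gamma$ with*

$$\|\gamma\|_\infty\le Ch^{d+1},\qquad\|\gamma\|_1\le Ch^2,\qquad\|\gamma\|_2\le Ch^{(d+3)/2}.$$

*Proof.* Take an optimal $u$ in (2.1) and an optimal coupling $(X,Y)$ of $(\mathbb P_\sigma,\mathbb Q)$. The uniform component forces $u$ to be finite in the interior of $rB$.

Let $x\in(r/2)B$ and $0\ne z\in\partial u(x)$. With probability at least $8^{-d}/2$, the point $X$ lies within $r/8$ of $x+rz/(4\|z\|)$. On that event, monotonicity gives

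$$\tfrac{3r}8\|Y\|\ge\langle Y,X-x\rangle\ge\langle z,X-x\rangle\ge\tfrac r8\|z\|.$$

Since $\mathbb E\|Y\|^2\le16$, the function $u$ is $L$-Lipschitz on $(r/2)B$ with $L=L(d)$.

Keeping $u$ fixed in (2.1) gives an affine minorant of $F_{\mathbb Q}$ that is exact at $\sigma$. This proves convexity. The slope of the minorant is

$$\gamma_\alpha=\frac{\|v\|^2-D_\alpha}{2M},\qquad D_\alpha=u(c_\alpha+v)+u(c_\alpha-v)-2u(c_\alpha)\ge0 .$$

Along a row of cubes parallel to $e_1$, the slope of $u$ increases by at most $2L$. The numbers $D_\alpha$ in that row therefore sum to at most $2L\|v\|$. There are $O(h^{1-d})$ rows, which gives the first two bounds. The third follows from $\|\gamma\|_2^2\le\|\gamma\|_1\|\gamma\|_\infty$. ∎

Now let $\sigma$ be uniform on $\{0,1\}^M$. Let $\bar F(\mathbb Q)$ be the lower median of $F_{\mathbb Q}(\sigma)$, which is continuous in $\mathbb Q$. Talagrand's inequality states that a convex $L$-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by at least $a$ with probability at most $4e^{-a^2/(4L^2)}$ (Ledoux, 2001, Section 4.2). Lemma A.1 thus applies with

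$$\pi=4\exp(-ct^2/h^{d+3}).\tag{A.2}$$

Put $s_\alpha=1-2\sigma_\alpha$ and $b_\alpha(\xi)=(h/4-\|\xi-c_\alpha\|)_+$. These tent functions have disjoint supports, and there is a number $\bar b$ such that

$$\int b_\alpha\,d\mathbb P_\sigma=\bar b+\frac{h\,s_\alpha}{16M}\qquad\forall\alpha,\sigma.\tag{A.3}$$

*Proof of Theorem 2.* Choose $64\varepsilon\le h\le128\varepsilon$. On $\mathcal X=[-1,1]^M$, take the admissible cost

$$f(x,\xi)=-\sum_\alpha x_\alpha(b_\alpha(\xi)-\bar b).$$

By (A.3), the regret of $x$ is $\frac h{16}(1-\langle x,s\rangle/M)$. If $x$ is independent of $\sigma$, this is at least $4\varepsilon$ with probability at least $1/2$.

Regret at most $2\varepsilon$ with probability $2/3$ therefore requires $N\pi\ge1/6$, which is (2.4). A law within $\mathcal W_1$-distance $\varepsilon$ of the target gives such a decision, by minimizing its expected cost. ∎

*Proof of Proposition 3.* Let $G,G'$ belong to two instances with targets $\mathbb P,\mathbb P'$ and a common expert. Lemma 4 with $\tau=t$ gives $|G-G'|\le2t$ on $\mathcal E$, which contains both targets. Hence

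$$2\mathcal W_2^2(\mathbb P,\mathbb P')=(G'-G)(\mathbb P)+(G-G')(\mathbb P')\le4t.$$

Conversely, let $h$ be of order $\sqrt t$ with a small enough constant. The $\ell^1$ bound in Lemma A.2 gives $|F_{\mathbb Q}(\sigma)-\bar F(\mathbb Q)|\le t/2$ for all $\sigma$ and all $\mathbb Q\in\mathcal M$. So $\mathcal E_0$ is an expert for every $\mathbb P_\sigma$. Testing against $\sum_\alpha b_\alpha$ shows that the all-zero and all-one targets are at $\mathcal W_1$-distance at least $h/8$. ∎

### A.6. Proof of Theorem 7

All constants in this proof are absolute.

*Spreading the seed.* Set $a=r/(2\sqrt d)$, $n=\lceil64d/(r\varepsilon^2)\rceil$ and $\delta=a/n\le r^2/128$. Partition space into cubes of side $a$, and each cube into $n^d$ subcubes of side $\delta$. Share the seed's mass in each cube equally among the centers of its subcubes.

The resulting law $\mathbb Q_0$ has at most $(4/\delta)^d$ atoms, all in $2B$. It is within $3r/2$ of the target, so $G(\mathbb Q_0)\le-r^2$.

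*Moving one atom.* For an atom $y$ of mass $w$, let $\mathbb Q_{y,j}$ be obtained by moving it to $y+\delta e_j$. Define

$$z_j(y)=\frac{\Gamma(\mathbb Q_{y,j},\mathbb P^*)-\Gamma(\mathbb Q_0,\mathbb P^*)}{w\delta}.$$

Take an optimal coupling $(Y,X)$ of $(\mathbb Q_0,\mathbb P^*)$ and an optimal 1-Lipschitz potential $u$, so that $X\in\partial u(Y)$. Let $D_j^\pm(y)=\pm(u(y\pm\delta e_j)-u(y))/\delta$. Retaining the coupling bounds $z_j$ from below, and retaining the potential bounds it from above:

$$\mathbb E[X_j\mid Y=y]\le z_j(y)\le D_j^+(y).$$

Thus both $X_j$ and $z_j(Y)$ lie in $[D_j^-(Y),D_j^+(Y)]\subseteq[-1,1]$. Within a cube, each row parallel to $e_j$ has $n$ atoms of equal mass, and the lengths of their intervals telescope to at most $2$. Consequently

$$\mathbb E\|z(Y)-X\|^2\le4d/n\le\varepsilon^2/16.\tag{A.4}$$

By (2.1),

$$G(\mathbb Q_{y,j}+se_1)-G(\mathbb Q_0+se_1)=w\delta\big(2y_j+\delta-2z_j(y)+2s\mathbf 1_{j=1}\big).\tag{A.5}$$

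For $|s|\le6$, this is at most $20w\delta$ in absolute value.

*Reading the coordinates.* Put $w_0=\varepsilon^2(\delta/4)^d/16$ and $\tau(w)=w\delta\varepsilon/(4\sqrt d)$. For a large enough $C$, we have $\tau(w_0)\ge(r\varepsilon/(2d))^{Cd}\ge t$. Apply Lemma 4 to $\mathbb Q_0$ with tolerance $\tau(w_0)$. This costs $O(d\log\frac{2d}{r\varepsilon})$ labels and produces endpoints $s_\pm$.

Draw $y\sim\mathbb Q_0$. If its mass $w$ is below $w_0$, return $0$. This has probability at most $\varepsilon^2/16$.

Otherwise put $\lambda=23w\delta/r^2<1/5$ and $g(s)=G(\mathbb Q_0+se_1)$. Convexity, (A.1) and $g(0)\le-r^2$ give

$$g((1-\lambda)s_\pm)\le-22w\delta,\qquad g((1+\lambda)s_\pm)\ge23w\delta.$$

By (A.5), the corresponding translates of $\mathbb Q_{y,j}$ are inclusive and exclusive, respectively. Start the bisections of Lemma 4 from these brackets, whose lengths are at most $10\lambda$. They reach tolerance $\tau(w)$ in $O(\log\frac{2d}{r\varepsilon})$ steps.

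Equation (A.5) at $s=0$ now gives $z_j(y)$ within $\varepsilon/(4\sqrt d)$. Do this for every $j$ and return the estimated vector, projected onto $B$. With (A.4), its root mean square distance from $X$ is at most $3\varepsilon/4$. This proves the upper bound.

*Decisions.* Take $C\varepsilon^{-2}\log(2|\mathcal X|)$ independent draws at accuracy $\varepsilon/4$ and minimize the sample average. The bias of each average is at most $\varepsilon/4$. By Hoeffding's inequality, all sampling errors are at most $\varepsilon/4$ with probability at least $2/3$. The regret is then at most $\varepsilon$.

*Lower bound.* Let the target be $\delta_x$, with $x$ uniform on $rB$, and use exact labels. By Markov's inequality, an $\varepsilon$-sampler lands within $2\varepsilon$ of $x$ with probability at least $1/2$. For fixed randomness it has at most $2^N$ outputs. Hence $2^N(2\varepsilon/r)^d\ge1/2$. ∎

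### A.7. Proof of Theorem 8

*Upper bounds.* For (ii), apply Theorem 1 with tolerance $c\varepsilon^{(d+3)/2}$ and draw from $\mathbb P_c$.

For (i), put $y_0=0$, $T(y)=\max_{0\le i,l\le d}(y_i-y_l)$ and $\Lambda=\max(1,T)-T$. This is the nodal hat function of the Freudenthal triangulation, which is cut out by the hyperplanes $y_i-y_l\in\mathbb Z$. Halving the lattice refines the triangulation, so $\Lambda$ is refinable with $w_\beta=\Lambda(\beta/2)$.

Each $\Lambda_{j,\alpha}$ is a difference of two maxima of boundedly many affine functions with slopes $O(2^j)$. Lemma 5 therefore estimates $p_j(\alpha)$ within $C\tau2^j$. Replace negative estimates by zero. For a given expert these estimates are deterministic, and

$$\|\hat p_j-p_j\|_1\le C\tau2^{j(d+1)}.$$

With $\tau=2^{-J(d+1)}$, the right side of (3.1) is at most $C4^{-J}$. Choose the least $J$ that makes this at most $\varepsilon^2$. Then $t\le\tau$ if $c$ is small. The descent reads only $O(J)$ estimates, which we compute on demand with $O(J^2)$ labels each.

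*Lower bound in (ii).* Use the family of Appendix A.5 with $64\varepsilon\le h\le128\varepsilon$. The function $\varphi_\sigma=\sum_\alpha s_\alpha b_\alpha$ is 1-Lipschitz and bounded by $h/4$. By (A.3), the output $Z$ of an $\varepsilon$-sampler satisfies, on average over $\sigma$,

$$\mathbb E\varphi_\sigma(Z)\ge h/16-\varepsilon\ge3h/64.\tag{A.6}$$

An output independent of $\sigma$ gives expectation zero. Lemma A.1 thus forces $N\pi h/2\ge3h/64$, and (A.2) gives the claim.

*Lower bound in (i).* We randomize the expert and use the composition argument of Dwork et al. (2010). Suppose

$$1\le N\le c_1(t/\varepsilon^{d+1})^2/\log^3(1/\varepsilon)$$

for a small constant $c_1$. The case $N=0$ already contradicts (A.6).

Partition $\mathcal M$ into finitely many Borel classes according to the integers $\lfloor4F_{\mathbb Q}(\sigma)/t\rfloor$, $\sigma\in\{0,1\}^M$. Choose a representative $\mathbb Q_i$ of each class. Given $\sigma$, label the classes independently, making class $i$ inclusive with probability

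$$\big(1+\exp\{\lambda(F_{\mathbb Q_i}(\sigma)-\rho-t/2)\}\big)^{-1},\qquad\lambda=\frac4t\log(50\varepsilon^{-2d-2}).$$

Call these the *raw* labels. Correcting them wherever they violate (2.2) gives an expert. Each newly visited class contains a violation with conditional probability at most $e^{-\lambda t/4}\le1/(50N)$. The raw and corrected runs therefore differ with probability at most $1/50$.

Let $\sigma,\sigma'$ differ in one coordinate. By Lemma A.2, the log-probability of either raw label changes by at most $\eta=C\lambda h^{d+1}$. Our assumption gives $N\eta^2\le Cc_1/\log(1/\varepsilon)$, and in particular $\eta\le1$.

Fix the learner's randomness. Under $\sigma$, the log-likelihood ratio of the raw transcript has increments in $[-\eta,\eta]$, with conditional means at most $\eta(e^\eta-1)\le2\eta^2$. By the Azuma–Hoeffding inequality, it exceeds

$$2N\eta^2+\eta\sqrt{2N\log(50M)}$$

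with probability at most $1/(50M)$. For small $c_1$, this level is at most $1/50$. The raw output $Z'$ hence satisfies

$$\mathbb E_\sigma b_\alpha(Z')\le e^{1/50}\,\mathbb E_{\sigma'}b_\alpha(Z')+\frac h{200M}.$$

Apply this to pairs differing at $\alpha$, average over the other coordinates, and sum over $\alpha$. Since $\sum_\alpha b_\alpha\le h/4$,

$$\mathbb E\varphi_\sigma(Z')\le(e^{1/50}-1)\frac h4+\frac h{200}.$$

Correcting the labels adds at most $h/100$. The total is below $h/40$, contradicting (A.6). ∎

### A.8. Proof of Theorem 9

Constants are again absolute. We may take $t=1/K$, which is small. Set

$$\eta=\frac t{50},\qquad L=\frac{16}\eta,\qquad m=\lceil t^{-5}\rceil,\qquad M=\Big\lfloor\frac1{100}\Big(\frac r{8\varepsilon}\Big)^d\Big\rfloor\ge\frac{2^dt^{-14}}{200}.$$

For $V=(v_1,\dots,v_m)\in(rB)^m$, let $\mathbb P_V$ be the empirical law.

*A finite family of tests.* We construct a family $\mathcal Q$ of laws on $LB$, with $\log|\mathcal Q|\le Cd^2t^{-9}\log^2(1/t)$, such that each $\mathbb Q\in\mathcal M$ has some $\mathbb Q'\in\mathcal Q$ with

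$$\sup_V|\Gamma(\mathbb P_V,\mathbb Q)-\Gamma(\mathbb P_V,\mathbb Q')|\le5\eta.\tag{A.7}$$

The map $\Gamma(\mathbb P_V,\cdot)$ is 1-Lipschitz for $\mathcal W_1$. Moving the mass outside $LB$ to the origin therefore changes it by at most $16/L=\eta$. For a law $\mathbb Q$ on $LB$, (2.1) reads

$$\Gamma(\mathbb P_V,\mathbb Q)=\min_{\psi\in[-L,L]^m}\Big\{\frac1m\sum_i\psi_i+\int\max_i(\langle v_i,y\rangle-\psi_i)\,d\mathbb Q(y)\Big\}.$$

The integrands are bounded by $2L$ and have a uniform $\eta$-net of size $(CL/\eta)^{m(d+1)}$. By Hoeffding's inequality, some empirical law with $k\le C(L/\eta)^2md\log(1/t)$ points reproduces all the integrals within $3\eta$. Rounding its points to a fixed $\eta$-net of $LB$ costs another $\eta$ and leaves at most $(3L/\eta)^{dk}$ laws. This proves (A.7).

*Two pools with the same averages.* For $\mathbb Q'\in\mathcal Q$, put $\Phi_{\mathbb Q'}(V)=m_2(\mathbb P_V)-2\Gamma(\mathbb P_V,\mathbb Q')$. Changing one entry of $V$ changes this by at most $5L/m$.

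For a pool $A\in(rB)^M$, let $\bar\Phi_{\mathbb Q'}(A)$ be the mean of $\Phi_{\mathbb Q'}(V)$ when $V$ is drawn from $A$ with replacement. Changing one entry of $A$ changes this mean by at most $5L/M$.

Draw two pools $A^0,A^1$ with independent uniform entries in $rB$. By McDiarmid's inequality,

$$|\bar\Phi_{\mathbb Q'}(A^0)-\bar\Phi_{\mathbb Q'}(A^1)|\le2\eta\qquad\forall\,\mathbb Q'\in\mathcal Q\tag{A.8}$$

fails with probability at most $4|\mathcal Q|e^{-cMt^4}$. This is below $1/4$ for small $t$, uniformly in $d$, because $Mt^4\ge2^dt^{-10}/200$.

The expected fraction of $A^1$ within $8\varepsilon$ of $A^0$ is at most $M(8\varepsilon/r)^d\le1/100$. We can therefore fix pools that satisfy (A.8) and for which this fraction is at most $1/25$.

*The decision.* Draw a fair bit $i$, draw $V$ from $A^i$, and take $\mathbb P_V$ as the target. Let $\bar F(\mathbb Q)$ be the mean of $\mathcal W_2^2(\mathbb Q,\mathbb P_V)$ given $i=0$.

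For either value of $i$ and each $\mathbb Q'$, McDiarmid's inequality gives $|\Phi_{\mathbb Q'}(V)-\bar\Phi_{\mathbb Q'}(A^i)|\le\eta$ except with probability $2e^{-cmt^4}\le2e^{-c/t}$. On this event, (A.7) and (A.8) imply

$$|\mathcal W_2^2(\mathbb Q,\mathbb P_V)-\bar F(\mathbb Q)|\le10\eta+\eta+2\eta+10\eta<t/2.$$

So Lemma A.1 applies with $\pi=2e^{-c/t}$.

Let the first action cost $\min\{\operatorname{dist}(\xi,A^0),8\varepsilon\}$, and let the second cost $2\varepsilon$. If $i=0$, the second action has regret $2\varepsilon$. If $i=1$, Markov's inequality shows that, with probability at least $23/25$, at least half of $V$ is at distance $8\varepsilon$ or more from $A^0$. The first action then has regret at least $2\varepsilon$.

An action independent of the target thus succeeds with probability at most $1/2+1/25$. Success with probability $2/3$ forces $N\pi\ge1/10$. After decreasing $c$, this gives $N\ge e^{cK}$. ∎
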